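# Saturated power scores: the exact limit of outlier resistance in multivariate scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate alternatives to maximum likelihood are often motivated by outliers, which make the Logarithmic Score reward inflated variances. We determine how much protection any scoring rule can give in dimension $d$. For every scoring rule, subject only to a mild integrability condition, an outlier fraction $\varepsilon\ge 1/\sqrt d$ can make a Gaussian forecast that overestimates a variance by a factor $\exp(c\varepsilon\sqrt d)$ score at least as well as the truth. We then construct a strictly proper, affine equivariant rule that attains this limit, the Saturated Power Score. Its guarantee covers every log-concave truth and every competing density. The largest outlier fraction that a scoring rule can tolerate is therefore of order $1/\sqrt d$. For Gaussian forecasts, we obtain the optimal errors in the variance, in the mean and in total variation for all $\varepsilon\le 1/50$.

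## 1 Introduction

A distributional regression model predicts a probability distribution for a target $Y\in\mathbb R^d$. Such models are trained, validated and ranked by averaging a scoring rule over observations [11]. If the rule is strictly proper, the true distribution has the best expected score. This guarantee assumes clean data. When a fraction $\varepsilon$ of the observations is corrupted [13], a wrong forecast can overtake the truth.

For the Logarithmic Score, this typically favors forecasts with too much variance. Roordink and Hess [21] point out that the usual univariate remedy, the Continuous Ranked Probability Score (CRPS), has no accepted robust counterpart in several dimensions. They propose Conditional CRPS to fill the gap. Their work raises a question about all scoring rules at once: how robust can a multivariate scoring rule be?

Earlier answers concern particular losses. Monotone affine equivariant M-estimators of scatter break down at an outlier fraction of about $1/d$ [17]. The geometric median and convex radial losses incur a location bias of order $\varepsilon\sqrt d$ [16, 18]. S-estimators [5] and estimators based on density powers [2, 15, 22] resist distant outliers and can have dimension-free breakdown points. A breakdown point, however, only says that the error is finite, and Rocke [20] showed that S-estimators can be highly sensitive to outliers when $d$ is large. Influence functions [12] give bounds for general smooth estimators, but only as $\varepsilon\to0$.

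Dimension-free errors are attainable by depth [4], filtering [8], tests between pairs of candidates [1, 7] and adversarial training [10]. None of these methods averages a fixed score of one forecast and one observation. We show that no method of that form can match them, and we find the exact size of the gap.

**Contributions**

1. We prove a lower bound for all scoring rules. It assumes no propriety, convexity, smoothness or invariance.
2. We propose a strictly proper rule that is bounded in the observation and explicit for Gaussians. We bound its error for all log-concave truths, against arbitrary competing densities.
3. We show that the two bounds match. By contrast, the Logarithmic Score, the Energy Score and Conditional CRPS allow unbounded variance inflation for every $\varepsilon>0$.

## 2 Distributional Regression with Outliers

We fix the covariate and study the predicted distribution. Throughout, $c$ and $C$ denote positive absolute constants, and Gaussians are nondegenerate.

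### 2.1 Proper Scoring Rules

A scoring rule assigns a loss $R(Q,y)\in\mathbb R$ to a forecast $Q$ and an observation $y$. Its divergence is
$$D(Q,P)=\mathbb E_{Y\sim P}\,[R(Q,Y)-R(P,Y)].$$
The rule is *strictly proper* if $D(Q,P)>0$ whenever $Q\ne P$.

We call $R$ *regular* if $R(\mathcal N(\mu,\Sigma),y)$ is Borel in $(\mu,\Sigma,y)$, and $\mathbb E_{Y\sim P}|R(Q,Y)|$ is bounded when the parameters of the Gaussians $P,Q$ range over compact sets. All rules named in this paper are regular.

**Definition 1 (Beating the truth).** A forecast $Q$ *$\varepsilon$-beats* $P$ if there is a $y\in\mathbb R^d$ such that, under $(1-\varepsilon)P+\varepsilon\delta_y$, the expected score of $Q$ is at most that of $P$. Equivalently, for some $y$,
$$D(Q,P)\le\varepsilon'\,[R(P,y)-R(Q,y)],\qquad \varepsilon'=\frac{\varepsilon}{1-\varepsilon}.\tag{1}$$

General outlier distributions add nothing, since an inequality that holds on average holds at some point. In any model that contains $P$, the minimizer of the contaminated expected score $\varepsilon$-beats $P$. Conversely, if $Q$ $\varepsilon$-beats $P$, then it is such a minimizer in the model $\{P,Q\}$. Definition 1 thus describes both the failures of forecast ranking and the worst case, over well-specified models, of minimum score estimation.

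We measure the error of a forecast through the total variation distance, rescaled to remain informative near 1:
$$L(P,Q)=-\log\bigl(1-\mathrm{TV}(P,Q)^2\bigr).$$
For Gaussians, we also use the logarithm of the largest variance inflation,
$$\lambda(P,Q)=\max_{v\neq0}\ \log\frac{v^\top\Sigma_Qv}{v^\top\Sigma_Pv}.$$
The optimal errors will be expressed in terms of
$$\Delta=\min\{\varepsilon^2d^2,\ \varepsilon\sqrt d\}.$$

### 2.2 A Limit for All Scoring Rules

**Theorem 1 (Unavoidable errors).** *Let $d\ge4$ and $0<\varepsilon\le1/2$, and let $R$ be any regular scoring rule.*

*(a) There are centered Gaussians $P,Q$ such that $Q$ $\varepsilon$-beats $P$ and*
$$\lambda(P,Q)\ge c\max\{\sqrt\Delta,\Delta\},\qquad L(P,Q)\ge c\Delta .$$

*(b) There are Gaussians $P,Q$ with covariance $I$ such that $Q$ $\varepsilon$-beats $P$ and*
$$\|\mu_Q-\mu_P\|\ge c\min\{\varepsilon\sqrt d,\ \sqrt\varepsilon\,d^{1/4}\}.$$

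If $R$ is strictly proper, applying the theorem with $\varepsilon/2$ makes $Q$ strictly better than $P$ at level $\varepsilon$.

The reason behind the theorem is that a score must judge a forecast without knowing in which directions it is wrong. Split the coordinates into $n$ blocks with variances $2,4,\dots,2^n$, and cyclically permute one direction from each block. This inflates one variance by $2^{n-1}$. If the directions are random, the law of an observation changes by only $O(n/\sqrt d)$ in total variation. An outlier, however, can exploit the whole typical range of the score. A formal proof is given in Appendices A.1 and A.2.

### 2.3 The Saturated Power Score

Consider first a Gaussian with density $p$. The value $\log p(Y)$ has standard deviation $\sqrt{d/2}$. This suggests following the Logarithmic Score on a window of width about $\sqrt d$, and saturating on both sides of it. The window has to move with the forecast, and it has to do so without destroying propriety.

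**Definition 2 (Saturated Power Score).** Let $0<\alpha\le1/4$, and let $Q$ have density $q$. For $w>0$, put
$$f(y)=\frac{q(y)^\alpha}{w+q(y)^\alpha}.$$
Let $w=w_Q$ be the unique solution of $\mathbb E_Q f^2=1/4$. With this choice,
$$\mathrm{SPS}_\alpha(Q,y)=w_Q\Bigl[\tfrac14-f(y)-\alpha f(y)(1-f(y))+\alpha\,\mathbb E_Q[f(1-f)]\Bigr].\tag{2}$$

The solution exists because $\mathbb E_Qf^2$ decreases continuously and strictly from 1 to 0 as $w$ increases. Since $0\le f+\alpha f(1-f)\le1$, we have
$$-\tfrac34w_Q\le\mathrm{SPS}_\alpha(Q,y)\le\tfrac5{16}w_Q.\tag{3}$$

The construction modifies the density power score of Basu et al. [2]. The equation for $w_Q$ resembles the scale constraint of an S-estimator [5], and concentrating the weight on a shell is due to Rocke [20]. Letting the forecast choose $w$ follows the Bayes act construction of proper rules [6].

**Theorem 2 (Strict propriety).** *The rule $\mathrm{SPS}_\alpha$ is strictly proper for all absolutely continuous distributions on $\mathbb R^d$. Applying an invertible map $x\mapsto Ax+b$ to the forecast and the observation multiplies the score by $|\det A|^{-\alpha}$.*

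No moment condition is needed. The proof, in Appendix A.3, splits the divergence into two nonnegative terms. Estimating these terms gives our main guarantee.

**Theorem 3 (Outlier resistance).** *Let $0<\varepsilon\le1/50$, and let $P$ have a density with*
$$\int p^{1+\alpha}\int p^{1-\alpha}\le\frac{16}{15}.\tag{4}$$
*If an absolutely continuous $Q$ $\varepsilon$-beats $P$ under $\mathrm{SPS}_\alpha$, then $L(P,Q)\le50\varepsilon/\alpha$.*

*Every log-concave density satisfies (4) with $\alpha=1/(4\sqrt d)$. For such truths,*
$$\mathrm{TV}(P,Q)^2\le1-\exp(-200\,\varepsilon\sqrt d).$$

Condition (4) expresses the concentration of $\log p(Y)$, which is known for log-concave densities [3, 9]. The proof is given in Appendix A.4.

**Closed-form expressions.** Let $r^2=(y-\mu)^\top\Sigma^{-1}(y-\mu)$. Up to a positive factor that depends only on $d$ and $\alpha$,
$$\mathrm{SPS}_\alpha(\mathcal N(\mu,\Sigma),y)=(\det\Sigma)^{-\alpha/2}\,\Psi(r^2),\tag{5}$$
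where
$$\Psi=s_1-F-\alpha F(1-F),\qquad F(s)=\frac1{1+e^{\alpha(s-s_0)/2}}.$$
The two constants are computed once. With $S\sim\chi^2_d$, they are given by $\mathbb EF(S)^2=1/4$ and $s_1=1/4+\alpha\,\mathbb E[F(S)(1-F(S))]$. The smoothness of $\Psi$ improves Theorem 3 for very small $\varepsilon$, as shown in Appendix A.5.

**Theorem 4 (Optimality for Gaussians).** *Let $\alpha=1/(4\sqrt d)$ and $0<\varepsilon\le1/50$. If a Gaussian $Q$ $\varepsilon$-beats a Gaussian $P$ under $\mathrm{SPS}_\alpha$, then*
$$L(P,Q)\le C\Delta,\qquad\lambda(P,Q)\le C\max\{\sqrt\Delta,\Delta\}.$$
*If both have covariance $\Sigma$, then*
$$\|\Sigma^{-1/2}(\mu_Q-\mu_P)\|\le C\min\{\varepsilon\sqrt d,\ \sqrt\varepsilon\,d^{1/4}\}.$$

**Gaussian mixtures.** Theorem 3 also applies to the mixture models of [21]. Let $p=\sum_{l=1}^m\pi_lp_l$ be a Gaussian mixture, and let $\gamma$ be the largest ratio between the values $(\det\Sigma_l)^{1/2}$. We have $p^{1+\alpha}\le\sum\pi_lp_l^{1+\alpha}$, $p^{1-\alpha}\le\sum(\pi_lp_l)^{1-\alpha}$ and $\sum\pi_l^{1-\alpha}\le m^\alpha$. The product in (4) is therefore at most $(1-\alpha^2)^{-d/2}(m\gamma)^\alpha$. Hence (4) holds with $1/\alpha=4\sqrt d+32\log(m\gamma)$.

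## 3 Comparison

Table 1 collects the matching bounds of Theorems 1 and 4. The errors that are linear in $\varepsilon$ have the orders familiar from influence functions. The other entries describe what happens beyond that range.

**Table 1.** Order of the smallest worst-case error of a regular scoring rule on Gaussians, for $d\ge4$ and $\varepsilon\le1/50$. A single rule attains all entries.

| Error | $\varepsilon\le d^{-3/2}$ | $d^{-3/2}\le\varepsilon\le d^{-1/2}$ | $\varepsilon\ge d^{-1/2}$ |
|---|---|---|---|
| $L$ | $\varepsilon^2d^2$ | $\varepsilon\sqrt d$ | $\varepsilon\sqrt d$ |
| Log variance inflation $\lambda$ | $\varepsilon d$ | $\sqrt\varepsilon\,d^{1/4}$ | $\varepsilon\sqrt d$ |
| Mean shift, covariance $I$ | $\varepsilon\sqrt d$ | $\varepsilon\sqrt d$ | $\sqrt\varepsilon\,d^{1/4}$ |

For $\varepsilon\ge d^{-3/2}$, Theorem 3 shows that the first row is unchanged if the truth is any log-concave distribution and the competitor is any density.

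The dependence on $d$ is specific to scoring rules. The Scheffé test [7] selects $P$ over $Q$ when the event $\{p>q\}$ is more probable under the data than under $(P+Q)/2$. Contamination lowers this probability by at most $\varepsilon$. The test therefore selects the truth whenever $\mathrm{TV}(P,Q)>2\varepsilon$, in every dimension.

The rules compared in [21] do not reach the limit in Table 1.

**Theorem 5 (Existing rules).** *Let $d\ge2$, $0<\varepsilon<1$ and $\Lambda>0$. For the Logarithmic Score, the Energy Score with $\beta=1$, and each Conditional CRPS, there are Gaussians $P,Q$ such that $Q$ $\varepsilon$-beats $P$ and $\lambda(P,Q)\ge\Lambda$.*

The examples are given in Appendix A.6.

## 4 Conclusion

Scoring rules can tolerate an outlier fraction of order $1/\sqrt d$. Beyond this level, every regular rule admits a variance inflation that is exponential in $\varepsilon\sqrt d$. The Saturated Power Score attains the limit while remaining strictly proper and affine equivariant.

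Our results concern expected scores, and the constants are not optimized. The lower bound is a statement about rankings, or equivalently about the worst model. It does not describe the minimizer over each particular model. The new score requires a density, and for general mixtures the two expectations in Definition 2 must be evaluated numerically.

## A Proofs

We begin with a helper lemma that relates our error measures. Here $\Phi$ is the standard normal distribution function.

**Lemma 1 (Distances between Gaussians).** *Let $P,Q$ be Gaussian.*

*(i) If their variances along some direction have ratio $e^{u}$, then $L(P,Q)\ge c\min\{u^2,|u|\}$.*

*(ii) If $P=\mathcal N(0,I)$ and $Q$ has mean $\mu$, then $L(P,Q)\ge c\min\{1,\|\mu\|^2\}$. If $Q$ also has covariance $I$, then $L(P,Q)\ge c\|\mu\|^2$.*

*Proof.* Note that $L\ge\mathrm{TV}^2$ and $L\ge-\log(2(1-\mathrm{TV}))$.

(i) Project onto the direction and standardize the narrower law. The wider law gives $[-s,s]$ probability at most $2\Phi(se^{-|u|/2})-1$. The choice $s=1$ yields $\mathrm{TV}\ge c\min\{1,|u|\}$. The choice $s=e^{|u|/4}$ yields $1-\mathrm{TV}\le2e^{-|u|/4}$.

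(ii) The half-space $\{x:\langle x-\mu,\mu\rangle\ge0\}$ gives $\mathrm{TV}\ge1/2-\Phi(-\|\mu\|)$. For equal covariances, we also have $1-\mathrm{TV}=2\Phi(-\|\mu\|/2)\le e^{-\|\mu\|^2/8}$. ∎

### A.1 Averaging over rotations

The next lemma combines group averaging, as in the Hunt–Stein argument, with the $\chi^2$ method for mixtures [14].

Fix a Gaussian $P_0$, a closed subgroup $K\subset O(d)$ that preserves $P_0$, and finitely many $g_i\in O(d)$. Write $gP_0$ for the image of $P_0$ under $g$. A *move* is a map $x\mapsto g^{-1}x$ with $g\in\bigcup_iKg_iK$.

Let $Y\sim P_0$, and let $Y'$ be a conditionally independent copy of $Y$ given $\|Y\|$. Let $M_i$ be the law of $\kappa g_i^{-1}Y$, where $\kappa$ is uniform on $K$ and independent of $Y$.

**Lemma 2 (Criterion for beating the truth).** *Suppose that $\chi^2(M_i\,\|\,P_0)\le\eta^2$ for all $i$. Suppose also that at most $N$ moves take $Y$ to a point of $KY'$, where $\mathbb EN^2\le\nu^2$. If $\eta\nu\le\varepsilon$, then for every regular rule there are $h\in O(d)$ and $i$ such that $hg_iP_0$ $\varepsilon$-beats $hP_0$.*

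*Proof.* Suppose not. Since $K$ preserves $P_0$, for all $h\in O(d)$, $g\in\bigcup_iKg_iK$ and $y$,
$$R(hP_0,y)-R(hgP_0,y)<D(hgP_0,hP_0)/\varepsilon'.\tag{6}$$
Averaging over $y\sim hP_0$ shows that $D(hgP_0,hP_0)>0$.

Let $dh$ be the Haar probability measure on $O(d)$, and put
$$\rho(x)=\int R(hP_0,hx)\,dh.$$
By regularity and Fubini's theorem, the integral converges absolutely on a $K$-invariant set of full measure, and $\rho$ is $K$-invariant there. By invariance of $dh$,
$$\bar D(g):=\int D(hgP_0,hP_0)\,dh=\mathbb E\rho(g^{-1}Y)-\mathbb E\rho(Y).$$
This quantity is finite, positive, and constant on each set $Kg_iK$. Choose $i$ for which it is largest, and write $\bar D=\bar D(g_i)$.

Suppose the moves given by $g_{(1)},\dots,g_{(N)}$ take $x$ to a point of $Kx'$. Apply (6) with $y=hx$ to the consecutive forecasts $hg_{(1)}\cdots g_{(j)}P_0$, $0\le j\le N$. Adding the inequalities and integrating over $h$ gives
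$$\rho(x)-\rho(x')\le N\bar D/\varepsilon'$$
whenever both values are defined. As $Y$ and $Y'$ are exchangeable,
$$\mathbb E\,\mathrm{Var}\bigl(\rho(Y)\bigm|\|Y\|\bigr)=\mathbb E\bigl(\rho(Y)-\rho(Y')\bigr)_+^2\le(\nu\bar D/\varepsilon')^2.$$

The norm has the same law under $M_i$ and $P_0$. With $\ell=dM_i/dP_0$, the Cauchy–Schwarz inequality therefore gives
$$\bar D=\mathbb E\Bigl[\bigl(\rho(Y)-\mathbb E[\rho(Y)\mid\|Y\|]\bigr)\bigl(\ell(Y)-1\bigr)\Bigr]\le\eta\nu\bar D/\varepsilon'<\bar D,$$
a contradiction. ∎

To bound the divergences, let $m_\kappa$ be the density of $\kappa g_i^{-1}Y$ for fixed $\kappa$. For independent uniform $\kappa,\kappa'$,
$$1+\chi^2(M_i\,\|\,P_0)=\mathbb E\int\frac{m_\kappa m_{\kappa'}}{p_0}.$$
If $n_B$ denotes the density of $\mathcal N(0,B)$, Gaussian integration gives
$$\int\frac{n_{I+E}\,n_{I+E'}}{n_I}=\det(I-EE')^{-1/2},\tag{7}$$
provided that $(I+E)^{-1}+(I+E')^{-1}\succ I$.

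**Lemma 3 (Hiding two directions).** *Let $k\ge6$, and let $E$ be a symmetric $k\times k$ matrix of rank at most two with $-I\prec E\preceq I$. The average of $\mathcal N(0,I+E)$ over $O(k)$ has $\chi^2$ divergence at most $4/(k-5)$ from $\mathcal N(0,I)$.*

*Proof.* Write two independent rotations of $E$ as $UeU^\top$ and $U'eU'^\top$. Here $U,U'$ are uniform $k\times2$ orthonormal frames, and $\|e\|\le1$. Their ranges meet trivially almost surely, so (7) applies.

With $W=U^\top U'$, the determinant in (7) equals $\det(I_2-eWeW^\top)$. Both eigenvalues of $eWeW^\top$ have modulus at most $\|W\|^2$, so the determinant is at least $(1-\|W\|^2)^2$. The divergence is therefore at most
$$\mathbb E\frac{\|W\|^2}{1-\|W\|^2}\le\mathbb E\operatorname{tr}\bigl[W^\top W(I-W^\top W)^{-1}\bigr].$$
We may take $U$ to be the first two coordinate vectors and $U'=\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $k\times2$ matrix. Let $\Gamma_1$ consist of its first two rows and $\Gamma_2$ of the others. The trace equals $\operatorname{tr}[\Gamma_1^\top\Gamma_1(\Gamma_2^\top\Gamma_2)^{-1}]$. The two factors are independent, with means $2I_2$ and $I_2/(k-5)$. ∎

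### A.2 Proof of Theorem 1

We apply Lemma 2 three times.

**Large variance errors.** Let $2\le n\le\sqrt d/6$ and $k=\lfloor d/n\rfloor$, so that $k\ge\max\{n,6\}$. Split $\mathbb R^d$ into $n$ blocks of dimensions $k_j\in\{k,k+1\}$. Let $P_0$ be centered, with independent blocks of covariance $2^jI$, and let $K=\prod_jO(k_j)$.

Choose orthonormal vectors $u_j,v_j$ in block $j$. For $i\in\{0,1\}$, define $g_i$ as follows:

- it maps $u_j$ to $u_{j+1}$ for $j<n$, and $u_n$ to $u_1$;
- it swaps $v_j$ and $v_{j+1}$ for every $j<n$ with $j\equiv i\pmod2$;
- it fixes the orthogonal complement of the vectors just moved.

The variance along $u_1$ is $2^n$ under $g_iP_0$, and $2$ under $P_0$. Hence
$$\lambda(hP_0,hg_iP_0)\ge(n-1)\log2.$$

The blocks of $g_i^{-1}Y$ are independent. After division by $2^j$, the covariance of block $j$ differs from $I$ in at most two directions, and its eigenvalues lie in $(0,2]$. Since $M_i$ is a product over the blocks, Lemma 3 gives
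$$\chi^2(M_i\,\|\,P_0)\le\Bigl(1+\frac4{k-5}\Bigr)^n-1\le\frac{Cn^2}d.$$

Next we count moves. The orbit $Kx$ is determined by the partial sums $T_j=\sum_{l\le j}\|x_l\|^2$ of the squared block norms, where $T_0=0$ and $T_n=\|x\|^2$. Using $K$, we can make $x_j$ orthogonal to $u_j$ and give it any component $t_j\in[0,\|x_j\|]$ along $v_j$. The cycle then has no effect. The swap of $v_j$ and $v_{j+1}$ adds $t_{j+1}^2-t_j^2$ to $T_j$ and changes no other partial sum.

One move can therefore reset all $T_j$ of a given parity, $0<j<n$, to arbitrary values in $[T_{j-1},T_{j+1}]$. In particular, $2n$ moves always suffice. We lower $T_1,\dots,T_{n-1}$ to zero in turn, and raise them to their targets in reverse order.

Usually two moves suffice. Suppose every squared block norm of $Y$ and $Y'$ lies between $3/4$ and $5/4$ times its mean. By the standard $\chi^2$ tail bound, this fails with probability at most $4ne^{-k/128}$. Since $\mathbb ET_{j+1}/\mathbb ET_j\ge2k/(k+1)\ge5/3$, the partial sums of $Y$ and $Y'$ then satisfy $T_{j-1}\le T'_j\le T_{j+1}$. One move sets the odd sums to their targets, and a second move sets the even ones. Hence
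$$\mathbb EN^2\le4+16n^3e^{-k/128}\le C.$$

We obtain $\eta\nu\le C_1n/\sqrt d$ for an absolute constant $C_1\ge6$. If $\varepsilon\sqrt d\ge2C_1$, take $n=\lfloor\varepsilon\sqrt d/C_1\rfloor$. Lemma 2 gives a pair with
$$\lambda\ge c\,\varepsilon\sqrt d.\tag{8}$$

**Small variance errors.** Take two blocks of dimensions $k_1=\lfloor d/2\rfloor$ and $k_2=\lceil d/2\rceil$. Let $P_0$ be centered with block covariances $I$ and $2I$, and let $K=O(k_1)\times O(k_2)$. Choose a unit vector $u_j$ in each block, and let $g$ rotate their plane by an angle $\theta\le1/4$.

After standardization by $P_0$, the covariances of $gY$ and $g^{-1}Y$ in this plane are $I+E$, where
$$E_{11}=\sin^2\theta,\qquad E_{22}=-\tfrac12\sin^2\theta,\qquad E_{12}=\pm\frac{\sin\theta\cos\theta}{\sqrt2}.$$
The largest eigenvalue of $E$ is at least $|E_{12}|\ge\theta/2$. Thus $\lambda(hP_0,hgP_0)\ge c\theta$.

Put $W=\operatorname{diag}(w_1,w_2)$ with $w_j=\langle\kappa u_j,\kappa'u_j\rangle$. The $w_j$ are independent and centered, with $\mathbb Ew_j^2=1/k_j$. The determinant in (7) is
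$$\det(I-EWEW)=1-\tau+\det(EW)^2\ge1-\tau,\qquad\tau=\sum_{i,j}E_{ij}^2w_iw_j.$$
Here $|\tau|\le2\theta^2\max_jw_j^2\le1/8$, so $(1-\tau)^{-1/2}\le1+\tau/2+\tau^2$. The off-diagonal terms of $\tau$ have mean zero. Both $\mathbb E\tau$ and $\mathbb E\tau^2$ are therefore at most $C\theta^4/d$, and we may take $\eta=C\theta^2/\sqrt d$.

Given $\|x\|$, the orbit $Kx$ is determined by the angle $\psi(x)\in[0,\pi/2]$ between $x$ and the first block. The angles reachable in one move form an interval, because $Kx$ is connected.

If $\psi\ge\theta$, we reach $\psi-\theta$ by placing $x$ in the plane of rotation. If $\psi<\theta$, we reach $0$ by placing all of $x_2$ along $u_2$ and a component of size $\|x_2\|\cot\theta\le\|x_1\|$ along $u_1$, with the appropriate sign. Symmetrically, we reach $\min\{\psi+\theta,\pi/2\}$. We may thus take
$$N=1+|\psi(Y)-\psi(Y')|/\theta.$$

Since $\|\nabla\psi(x)\|=1/\|x\|$ almost everywhere, the Gaussian Poincaré inequality gives
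$$\operatorname{Var}\psi(Y)\le2\,\mathbb E\|Y\|^{-2}\le\frac2{d-2}.$$
Therefore $\eta\nu\le C(\theta^2/\sqrt d+\theta/d)$. This is at most $\varepsilon$ for $\theta=c\min\{1,\sqrt\Delta\}$, and Lemma 2 gives a pair with
$$\lambda\ge c\min\{1,\sqrt\Delta\}.\tag{9}$$

We use (8) when $\Delta\ge2C_1$ and (9) otherwise. This proves the bound on $\lambda$ in part (a). The bound on $L$ follows from Lemma 1(i).

**Mean errors.** Let $P_0=\mathcal N(\sqrt d\,e_1,I)$, and let $K$ be the stabilizer of $e_1$. Let $g$ rotate the plane of $e_1,e_2$ by $\theta=t/\sqrt d$, where $0<t\le d^{1/4}$. This shifts the mean by at least $2t/\pi$.

The law $M$ is a mixture of translates of $P_0$ by
$$U=-\sqrt d\,(1-\cos\theta)\,e_1+\sqrt d\,\sin\theta\;u,$$
where $u$ is uniform on the unit sphere of $e_1^\perp$. For an independent copy $U'$,
$$1+\chi^2(M\,\|\,P_0)=\mathbb Ee^{\langle U,U'\rangle}\le\exp\Bigl(\frac{d\theta^4}4+\frac{d^2\theta^4}{2(d-1)}\Bigr)\le e^{t^4/d}.$$
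We may thus take $\eta=Ct^2/\sqrt d$.

Let $\psi(x)$ now be the angle between $x$ and $e_1$. A move amounts to replacing the pole $e_1$ by any unit vector at angle $\theta$ from it. Two moves can shift the pole to any point within angle $2\theta$. Hence we may take $N=2+|\psi(Y)-\psi(Y')|/\theta$.

The Poincaré inequality gives $\operatorname{Var}\psi(Y)\le\mathbb E\|Y\|^{-2}\le1/(d-2)$, so $\eta\nu\le C(t^2+t)/\sqrt d$. The choice $t=c\min\{\varepsilon\sqrt d,\sqrt\varepsilon\,d^{1/4}\}$ proves part (b). ∎

### A.3 Proof of Theorem 2

For $t\ge0$, let $f_w(t)=t^\alpha/(w+t^\alpha)$ and $\varphi_w(t)=wtf_w(t)$. Since $tf_w'=\alpha f_w(1-f_w)$,
$$\varphi_w'=w\bigl[f_w+\alpha f_w(1-f_w)\bigr],\qquad t\varphi_w''=w\alpha f_w(1-f_w)\bigl[1+\alpha(1-2f_w)\bigr].\tag{10}$$
Thus $\varphi_w$ is strictly convex, with $0\le\varphi_w(t)\le wt$ and $0\le\varphi_w'\le w$. With $w=w_Q$, Equation (2) reads
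$$\mathrm{SPS}_\alpha(Q,y)=\frac w4-\varphi_w'(q(y))+\int\bigl[q\varphi_w'(q)-\varphi_w(q)\bigr].$$

Let $Z=p(Y)^\alpha$ with $Y\sim P$, and put
$$H(w)=\frac w4-\int\varphi_w(p)=\frac w4-\mathbb E\frac{wZ}{w+Z}.$$
The derivative $H'(w)=1/4-\mathbb E[Z^2/(w+Z)^2]$ is increasing and vanishes at $w_P$. Hence $w_P$ minimizes $H$. Taking expected scores gives, with $w=w_Q$,
$$D(Q,P)=\bigl[H(w)-H(w_P)\bigr]+\int\bigl[\varphi_w(p)-\varphi_w(q)-\varphi_w'(q)(p-q)\bigr].\tag{11}$$
All integrals are finite and both terms are nonnegative. The second term vanishes only if $p=q$ almost everywhere.

An affine map multiplies both $q^\alpha$ and $w_Q$ by $|\det A|^{-\alpha}$. It therefore preserves $f$, which proves the last claim. ∎

### A.4 Proof of Theorem 3

Keep the notation of Appendix A.3, with $w=w_Q$. Put $a=\mathbb EZ$. Condition (4) says that $\mathbb EZ^{-1}\le16/(15a)$.

**Step 1: the scale $w$ is close to $a$.** For $v>0$, the expression $vZ/(v+Z)$ is concave in $Z$ and convex in $1/Z$. Jensen's inequality gives
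$$H(v)\ge-\frac a4+\frac{(v-a)^2}{4(v+a)},\qquad H(w_P)\le H\Bigl(\frac1{\mathbb EZ^{-1}}\Bigr)\le-\frac1{4\,\mathbb EZ^{-1}}\le-\frac{15a}{64}.$$
Consequently,
$$H(v)-H(w_P)\ge\frac{(v-a)^2}{4(v+a)}-\frac a{64}.\tag{12}$$
Taking $v=w_P$ shows that $w_P\le2a$. As $Q$ $\varepsilon$-beats $P$, Equations (1) and (3) now give
$$D(Q,P)\le\tfrac34\varepsilon'(a+w).\tag{13}$$

Put $z=(w-a)/(w+a)$. By (11)–(13), we have $z^2\le1/16+3\varepsilon'\le1/8$. Define the weight $\omega=wZ/(w+Z)^2$. Then
$$\frac{a+w}w=\frac2{1+z}\le3.1,\qquad\mathbb E\frac1\omega=2+\frac aw+w\,\mathbb EZ^{-1}\le\frac{16}{15}\cdot\frac4{1-z^2}\le4.9.\tag{14}$$

**Step 2: the divergence controls total variation.** For $x\in[0,1]$, let
$$J(x)=\alpha\int_0^xs(1-s)^{\alpha-1}ds=\alpha x^2\int_0^1u(1-ux)^{\alpha-1}du.$$
The last integral is an increasing, log-convex function of $x$. Its square root is therefore increasing and convex, and so is $\sqrt J$. Moreover,
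$$J(x)\ge\alpha\int_0^xs(1-s^2)^{\alpha-1}ds=\tfrac12\bigl[1-(1-x^2)^\alpha\bigr].\tag{15}$$

At a point where $q<p$, the integrand in (11) equals $\int_q^p(p-t)\varphi_w''(t)\,dt$. For $t=(1-s)p$, we have
$$f_w(t)(1-f_w(t))=\frac{wt^\alpha}{(w+t^\alpha)^2}\ge(1-s)^\alpha\frac{wp^\alpha}{(w+p^\alpha)^2}.$$
Let $\xi=(1-q(Y)/p(Y))_+$, so that $\mathbb E\xi=\mathrm{TV}(P,Q)$. Inserting the last bound into (10) and (11) gives
$$D(Q,P)\ge w(1-\alpha)\,\mathbb E[\omega J(\xi)].$$
By the inequalities of Jensen and Cauchy–Schwarz,
$$J(\mathbb E\xi)\le\bigl(\mathbb E\sqrt{J(\xi)}\bigr)^2\le\mathbb E[1/\omega]\;\mathbb E[\omega J(\xi)].$$
Together with (14), (15) and $\alpha\le1/4$, this yields
$$D(Q,P)\ge\frac w{13.1}\bigl(1-e^{-\alpha L(P,Q)}\bigr).\tag{16}$$

**Step 3: conclusion.** From (13), (14), (16) and $\varepsilon'\le50\varepsilon/49$,
$$1-e^{-\alpha L}\le31.1\,\varepsilon\le(1-e^{-1})\,50\varepsilon\le1-e^{-50\varepsilon}.$$
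The last step uses concavity and $50\varepsilon\le1$. Hence $L\le50\varepsilon/\alpha$.

**Step 4: log-concave densities.** We recall the argument of [9]. Let $p=e^{-V}$ with $V$ convex. The function $tV(x/t)$ is jointly convex in $(x,t)$ for $t>0$. Marginals of log-concave functions are log-concave [19], so
$$t\mapsto\int e^{-tV(x/t)}dx=t^d\int p^t$$
is log-concave. Comparing $t=1$ with $t=1\pm\alpha$ bounds the product in (4) by $(1-\alpha^2)^{-d}\le(1-d\alpha^2)^{-1}$. For $\alpha=1/(4\sqrt d)$, this equals $16/15$. ∎

### A.5 Proof of Theorem 4

By Theorem 2, we may assume that $P=\mathcal N(0,I)$ and $Q=\mathcal N(\mu,\Sigma)$. Theorem 3 gives $L\le200\varepsilon\sqrt d$. By Lemma 1, it remains to show that $L\le C\varepsilon^2d^2$, and that $L\le C\varepsilon^2d$ when $\Sigma=I$.

Both bounds are immediate if $\varepsilon\sqrt d$ exceeds a small absolute constant. Otherwise $L$ is small, and Lemma 1 gives
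$$\delta:=\|\mu\|+\|\Sigma-I\|_{\mathrm{op}}\le C\sqrt L\le\tfrac12.$$

We first bound the function $\Psi$ in (5). Since $\mathbb P(\chi^2_d\le2d)\ge1/2$, the equation $\mathbb EF(S)^2=1/4$ forces $s_0\le2d+4/\alpha\le18d$. Furthermore, $|\Psi|\le1$ and $|\Psi'|\le\alpha F$, where $F(s)\le\min\{1,e^{-\alpha(s-s_0)/2}\}$. Thus, for all $r\ge0$,
$$r^2|\Psi'(r^2)|\le C\alpha d,\qquad r|\Psi'(r^2)|\le C\alpha\sqrt d.\tag{17}$$

Consider the path $P_t=\mathcal N(t\mu,I+t(\Sigma-I))$ for $0\le t\le1$. Its score at $y$ is $w_t\Psi(r_t^2)$, where $w_t=w_{P_t}$ and $r_t$ is the Mahalanobis distance of $y$. By concavity of the log determinant and (14),
$$w_t\le\max\{w_P,w_Q\}\le Cw_Q.$$
Differentiation gives $|\partial_t\log w_t|\le\alpha d\delta$ and $|\partial_tr_t^2|\le C\delta(r_t^2+r_t)$. By (17),
$$\sup_y\,\bigl|\mathrm{SPS}_\alpha(P,y)-\mathrm{SPS}_\alpha(Q,y)\bigr|\le Cw_Q\,\alpha d\sqrt L.$$
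On the other hand, (16) and $\alpha L\le1$ give $D(Q,P)\ge cw_Q\alpha L$. Inserting both bounds into (1) yields $\sqrt L\le C\varepsilon d$.

If $\Sigma=I$, then $w_t$ is constant and $|\partial_tr_t^2|\le2\delta r_t$. The second bound in (17) then gives $\sqrt L\le C\varepsilon\sqrt d$. ∎

### A.6 Proof of Theorem 5

**Logarithmic Score.** Take $P=\mathcal N(0,I)$ and $Q=\mathcal N(0,e^\Lambda I)$. The right side of (1) tends to infinity with $\|y\|$.

**Energy Score.** Take $P=\mathcal N(0,\operatorname{diag}(1,\sigma^2I))$, $Q=\mathcal N(se_1,\operatorname{diag}(1,e^\Lambda\sigma^2I))$ and $y=e_1$. As $\sigma\to0$, both sides of (1) converge to those of CRPS for $\mathcal N(0,1)$, $\mathcal N(s,1)$ and the outlier $1$. The left limit is $O(s^2)$, and the right limit is $\varepsilon'(2\Phi(1)-1)s+O(s^2)$. It suffices to choose first $s>0$ and then $\sigma>0$ small enough.

**Conditional CRPS.** This rule sums the CRPS values of a chosen set of univariate marginals and conditionals [21]. If only marginals occur, let $P$ have standard marginals and one correlation close to 1, and let $Q=\mathcal N(0,I)$. The two scores coincide, while $\lambda(P,Q)$ is arbitrarily large.

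Otherwise, relabel the coordinates so that some term conditions $Y_1$ on a set containing $Y_2$. Take
$$P=\mathcal N(0,I),\qquad Q=\mathcal N\bigl(0,\ e^\Lambda[I+\tfrac12(e_1e_2^\top+e_2e_1^\top)]\bigr),\qquad y=t(e_1+e_2).$$
Under $Q$, the conditional mean of $Y_1$ or $Y_2$ is $t/2$ if the other is conditioned on. All remaining conditional means are zero, as they are under $P$. For fixed variance, a Gaussian CRPS equals the absolute residual up to a bounded term. Hence $R(P,y)-R(Q,y)\ge t/2-O(1)$, and (1) holds for large $t$. ∎
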